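# Generalization Performance under Phi-mixing: Covering a Dependent Sample by I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for φ-mixing data usually either lose part of the i.i.d. rate or need entropy conditions. We consider n identically distributed observations and assume only that φ(τ) < 1 at one lag τ. We prove that, under a suitable coupling, they are almost surely contained in a union of i.i.d. samples whose expected sizes decrease geometrically and sum to O(n). These samples have random sizes and may depend on one another.

We then bound the expected uniform deviation of every countable class of integrable losses by $C(\sqrt{V_n}\,\varepsilon_n+n^{-1}\sum_{m\le n}\varepsilon_m)$. Here $\varepsilon_m$ is the same deviation for m i.i.d. observations, $V_n$ is the largest factor by which dependence inflates the variance of a scalar sum, and C depends only on τ and φ(τ). For every concave profile of $m\varepsilon_m$, the running average is attained up to constants by some class and some Markov chain. For bounded losses we also bound the sample error.

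## 1. Introduction

A learning machine generalizes when its empirical risks are uniformly close to its expected risks. For i.i.d. observations this is well understood. Vapnik [15] and Cucker and Smale [3] bounded the uniform deviation by capacity measures. Bednorz and Martynek [2] described its expectation, up to absolute constants, for every class.

Much less is known for dependent observations. Nobel and Dembo [10] showed that uniform laws of large numbers pass from i.i.d. to β-mixing sequences. Rates have been obtained in two ways. The blocking method of Yu [16] and of Mohri and Rostamizadeh [9] applies to any bounded class, but it reduces the effective sample size. Alternatively, one repeats an i.i.d. proof with an inequality for dependent sums, as Zou and Li [17] do for φ-mixing sequences. This needs covering or bracketing numbers; see also [1, 5]. The question behind these works is how much of the i.i.d. theory survives under φ-mixing.

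In this paper we approach the question through a theorem about the sample itself. If the observations have a common law and one φ-mixing coefficient is below 1, they can be covered by mutually dependent i.i.d. samples of geometrically decreasing expected sizes. Consequently the expectation of every monotone subadditive statistic is controlled by its i.i.d. values. For every countable loss class, the expected uniform deviation is controlled by the running average of the i.i.d. learning curve and one scalar variance factor. No mixing rate, stationarity or entropy condition is needed.

Section 2 gives the notation and tools. Section 3 proves the covering theorem. Section 4 proves the bound on uniform convergence and its sharpness. Section 5 treats the sample error, and Section 6 compares the results with earlier work.

## 2. Preliminaries

Let $z_1,z_2,\dots$ take values in a standard Borel space and have a common law $P$. We observe $z_1,\dots,z_n$. Put $\mathcal F_t=\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial.

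**Definition 1.** The coefficient $\phi(k)$ is the supremum of $|\Pr(B\mid A)-\Pr(B)|$ over all $t$, all $A\in\mathcal F_t$ of positive probability, and all $B\in\sigma(z_{t+k},z_{t+k+1},\dots)$.

Our standing assumption is that, for some integer $\tau\ge1$ and some $0<\eta\le1$,
$$\phi(\tau)\le1-\eta. \tag{1}$$
We put $\theta=1-\eta/2$ and $q=\theta^{1/8}$. The letters $C,c$ denote positive constants depending only on $\tau,\eta$, and $L$ denotes an absolute constant.

**Definition 2.** Let $y_1,y_2,\dots$ be i.i.d. with law $P$. An *i.i.d. sample* is a random counting measure $\Pi$ distributed as $\sum_{i\le N}\delta_{y_i}$, where the size $N=|\Pi|$ is finite and independent of $(y_i)$.

Let $Q$ be a countable class of $P$-integrable loss functions. The expected and empirical risks of $f\in Q$ are $R(f)=Pf$ and $R_{\rm emp}(f)=n^{-1}\sum_{t\le n}f(z_t)$. Put
$$\Delta_n=\sup_{f\in Q}|R(f)-R_{\rm emp}(f)|,\qquad \varepsilon_m=E\sup_{f\in Q}\Big|\frac1m\sum_{i\le m}f(y_i)-Pf\Big|,\qquad S(m)=m\varepsilon_m .$$
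Let $V_m\in[1,m]$ be the least number, at least 1, such that
$$\operatorname{Var}\sum_{t\in I}f(z_t)\le V_m\,|I|\operatorname{Var}_Pf$$
for all bounded measurable $f$ and all intervals $I\subset\{1,\dots,n\}$ with $|I|\le m$.

The function $S$ is nondecreasing and subadditive. Let $\psi$ be any such function with $\psi(0)=0$. Since $\psi(N)\le\lceil N/m\rceil\psi(m)$,
$$E\psi(N)\le(1+EN/m)\,\psi(m),\qquad E\psi(N)\le\psi(1)\,EN. \tag{2}$$
Put $m_k=\lceil q^kn\rceil$, and let $k_*$ be the largest $k$ with $q^kn\ge1$. Then
$$\sum_{k\le k_*}\psi(m_k)\le C\sum_{m\le n}\frac{\psi(m)}m. \tag{3}$$
Indeed, each range $[2^i,2^{i+1})$ contains at most $C$ of the numbers $q^kn$, and $\psi(2^{i+1})\le8\sum_{2^{i-1}<m\le2^i}\psi(m)/m$.

For a metric space $(G,d)$, recall that
$$\gamma_\alpha(G,d)=\inf\sup_{g\in G}\sum_{l\ge0}2^{l/\alpha}\operatorname{diam}A_l(g).$$
The infimum is over refining sequences of partitions with one cell at level 0 and at most $2^{2^l}$ cells at level $l$. Here $A_l(g)$ is the cell containing $g$. Let $d_2$ and $d_\infty$ be the distances in $L_2(P)$ and $L_\infty(P)$. We use two published results.

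**Lemma 1.** (a) ([2]; [14, Theorem 6.8.3].) *Suppose $Q\subset L_2(P)$ consists of centered functions. For each $m$ there are classes $G\ni0$ and $H$ with $Q\subset G+H$ such that each of*
$$\sqrt m\,\gamma_2(G,d_2),\qquad\gamma_1(G,d_\infty),\qquad E\sup_{h\in H}\sum_{i\le m}|h(y_i)|$$
*is at most $LS(m)$.*

(b) ([14, Theorem 4.5.13].) *If $\Pr\{|X_g-X_{g'}|>a\sqrt u\,d_2(g,g')+bu\,d_\infty(g,g')\}\le e^{-u}$ for all $g,g'\in G$ and $u\ge1$, then*
$$E\sup_{g,g'}|X_g-X_{g'}|\le L\big(a\gamma_2(G,d_2)+b\gamma_1(G,d_\infty)\big).$$

The next lemma follows Peligrad's version [11] of the stopping arguments of Ottaviani and Hoffmann-Jørgensen.

**Lemma 2.** *Let $\xi_t$ be a function of $z_t$ with countably many real coordinates and supremum norm $\|\xi_t\|\le b$. Suppose $E\|\sum_{t\in I}\xi_t\|\le a$ for all intervals of length at most $m$. Then for every integer $u\ge n/m$,*
$$\Pr\Big\{\Big\|\sum_{t\le n}\xi_t\Big\|>Cu(a+b)\Big\}\le e^{-u}.$$
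*In particular, for bounded $f$ and $u\ge1$,*
$$\Pr\Big\{\Big|\sum_{t\le n}(f(z_t)-Pf)\Big|>C\big(\sqrt{nV_nu}\,\|f\|_2+u\|f\|_\infty\big)\Big\}\le e^{-u}. \tag{4}$$

*Proof.* Write $\Sigma(s,v)=\sum_{s<t\le v}\xi_t$ and $x=\tau b+6a/\eta^2$. Fix $s\le s'\le\min(s+m,n)$, and let $v\le s'$ be the first index with $\|\Sigma(s,v)\|>x$.

By Markov's inequality and (1), the event $\|\Sigma(v+\tau-1,s')\|\le2a/\eta$ has probability at least $\eta/2$ given $\mathcal F_v$. It forces $\|\Sigma(s,s')\|>4a/\eta^2$, which has probability at most $\eta^2/4$. So $v$ exists with probability at most $\eta/2$. Dropping $\tau-1$ terms and using (1) again, we get
$$\Pr\Big\{\max_{v\le\min(s+m,n)}\|\Sigma(s,v)\|>x+\tau b\ \Big|\ \mathcal F_s\Big\}\le\theta .$$

Let $T_0=0$. Let $T_{i+1}$ be the first $v$ with $\|\Sigma(T_i,v)\|>x+\tau b$, or $\min(T_i+m,n)$ if that is earlier. Each step contributes at most $x+(\tau+1)b$ to the norm. Call a step complete if it ends at $\min(T_i+m,n)$. This has conditional probability at least $\eta/2$.

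The number $N$ of complete steps among the first $J$ therefore satisfies $Ee^{-N}\le e^{-\eta J/4}$. For $J=\lceil8u/\eta\rceil$ this gives $\Pr\{N<u\}\le e^{-u}$. Since $N\ge u$ implies $T_J=n$, the first claim follows.

For (4), round $u$ up. If $u\le n$, take $m=\lceil n/u\rceil$ and $a=\sqrt{mV_n}\,\|f\|_2$. The case $u>n$ is trivial. ∎

The last tool concerns spread distributions [6, 13]. It is a fractional form of Talagrand's discrete convexity problem, and we do not claim it as new. The kernel in the proof goes back to Friedgut [7]. We recall its use for covering spread sets from a recent preprint of C. Li, which we have not been able to consult, so we give a full proof. Below, $(w)_a$ is the falling factorial.

**Lemma 3.** *Let $P$ have finite support $\mathcal X$, and let $\lambda>0$. Let $W$ be a random counting measure on $\mathcal X$ of mass at most $n$ such that*
$$E\prod_x(W_x)_{a_x}\le\prod_x(\lambda P(x))^{a_x}\quad\text{for all integers }a_x\ge0. \tag{5}$$
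*Then there is a coupling in which $W\le\Pi+\Pi'$, where each of $\Pi,\Pi'$ is an i.i.d. sample whose size is Poisson with mean $\lambda$.*

*Proof.* We first treat sets. Let $\mu$ be a product measure on the subsets of a finite set, with inclusion probabilities $p_i\in(0,1)$. Put $\rho_i=p_i/(1-p_i)$. Let $Y$ be a random subset with $\Pr\{I\subset Y\}\le\rho_I:=\prod_{i\in I}\rho_i$ for all $I$. We claim that $Y\subset U\cup U'$ in some coupling where $U$ and $U'$ both have law $\mu$.

The attainable pairs of laws of $U$ and $U'$ form a compact convex set. By separation, it suffices to prove, for all real functions $a,b$, that
$$Eh(Y)\le\mu a+\mu b,\qquad\text{where } h(w)=\min\{a(u)+b(u'):w\subset u\cup u'\}.$$

Put $\chi_i(u)=(1_{i\in u}-p_i)/\sqrt{p_i(1-p_i)}$ and
$$\kappa_w(u,u')=\prod_{i\in w}\big(1-\chi_i(u)\chi_i(u')/\rho_i\big).$$
This kernel vanishes unless $w\subset u\cup u'$, and its $\mu$-integral in either variable is 1. Hence the entire function
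$$\Gamma(\zeta)=E\sum_{u,u'}\mu(u)\mu(u')\kappa_Y(u,u')\,e^{-\zeta(a(u)+b(u')-h(Y))}$$
is bounded on $\operatorname{Re}\zeta\ge0$. It satisfies $\Gamma(0)=1$ and $\Gamma'(0)=Eh(Y)-\mu a-\mu b$.

For imaginary $\zeta$, let $\alpha_I,\beta_I$ be the coefficients of $e^{-\zeta a},e^{-\zeta b}$ in the orthonormal basis $\prod_{i\in I}\chi_i$. Expanding the kernel and using Parseval's identity gives
$$|\Gamma(\zeta)|\le\sum_I\Pr\{I\subset Y\}\rho_I^{-1}|\alpha_I||\beta_I|\le1 .$$
By the Phragmén–Lindelöf principle, $|\Gamma|\le1$ on the right half-plane. Thus $\Gamma'(0)\le0$, which proves the claim.

Now take $J>n$. Form $Y\subset\mathcal X\times\{1,\dots,J\}$ by choosing $W_x$ distinct elements uniformly above each $x$. By (5), the claim applies with $\rho_{(x,j)}=\lambda P(x)/(J-n)$. The counts of $U$ above the points $x$ are independent binomial variables, and they converge to Poisson variables with means $\lambda P(x)$ as $J\to\infty$. The same holds for $U'$. A subsequential limit of the joint laws of the counts is the required coupling. ∎

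## 3. The Covering by I.I.D. Samples

**Theorem 1.** *Assume (1). The observations can be coupled with i.i.d. samples $\Pi_{k,l}$, for $k\ge0$ and $1\le l\le4\tau$, so that*
$$\sum_{t\le n}\delta_{z_t}\le\sum_{k,l}\Pi_{k,l}\quad\text{almost surely},\qquad E|\Pi_{k,l}|\le4000\,\eta^{-4}\lceil n/\tau\rceil\,(1-\eta/2)^{k/4}.$$
*Different samples need not be independent.*

The idea is to link each time to the first later observation that its past predicts unusually well. The links form a forest. Observations at equal depth in this forest satisfy bounds of the form (5), and great depth is rare.

Until the proof of Theorem 1, assume that $\tau=1$ and that the state space $\mathcal X$ is finite with all $P(x)>0$. For $0\le t<u\le n$ put
$$r_{t,u}(x)=\Pr\{z_u=x\mid\mathcal F_t\}/P(x),\qquad A=16/\eta^2 .$$

**Lemma 4.** *Let $N_t$ be the number of $u>t$ with $r_{t,u}(z_u)>A/2$. Then $\Pr\{N_t\ge1\mid\mathcal F_t\}\le\theta$ and $E(N_t\mid\mathcal F_t)\le2/\eta$.*

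*Proof.* For a fixed set $D\subset\{t+1,\dots,n\}\times\mathcal X$, call $\sum_{(u,x)\in D}P(x)$ its mass. Call $u$ a hit if $(u,z_u)\in D$.

Suppose the mass is at most $\eta/2$. By (1), for each $s\ge t$ the probability of a hit after $s$, given $\mathcal F_s$, is at most $\theta$. Stopping at successive hits shows that $j$ or more hits occur with probability at most $\theta^j$ given $\mathcal F_t$. So the conditional mean number of hits is less than $2/\eta$.

On an atom of $\mathcal F_t$, the set $D_t=\{(u,x):r_{t,u}(x)>A/2\}$ is fixed. It remains to show that its mass is at most $\eta/2$. Each element has $P(x)<2/A\le\eta/4$, because $r_{t,u}(x)P(x)\le1$. If the mass exceeded $\eta/2$, some subset would have mass in $(\eta/4,\eta/2]$. That subset would have conditional mean number of hits above $(A/2)(\eta/4)=2/\eta$, a contradiction. ∎

For $1\le t\le n$, define the *parent*
$$s(t)=\min\{u\in(t,n]:r_{t,u}(z_u)>A\},$$
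with $\min\emptyset=\infty$ and $s(\infty)=\infty$. The iterates $s^j(t)$ are stopping times, and $s^0(t)=t$. The finite iterates with $j\ge1$ are the *ancestors* of $t$. Their number $K_t$ is the *depth* of $t$. Applying Lemma 4 at the successive iterates gives
$$\Pr\{K_t\ge j\mid\mathcal F_t\}\le\theta^j. \tag{6}$$

*Layer $k$* is the set $\{t:K_t=k\}$. Put
$$\mathcal C_k=\{v:\ t\le v<s(t)\text{ for some }t\text{ with }K_t>k/2\}.$$
Call layer $k$ *regular* if $|\mathcal C_k|\le q^{2k}n$.

**Lemma 5.** *Layer $k$ is irregular with probability at most $p_k:=\min(1,8q^{2k}/\eta)$.*

*Proof.* Fix $v$. Call $u>v$ an endpoint if $\max_{t\le v}r_{t,u}(z_u)>A$. This event belongs to $\mathcal F_u$.

For fixed $u$ and $x$, the sequence $r_t=r_{t,u}(x)$, $t\le v$, is a nonnegative martingale. Let $B=\{\max_{t\le v}r_t>A\}$. Optional stopping gives $A\Pr(B)\le E(r_v;B)$. Hence
$$E(r_v;B)\le E(r_v;r_v>A/2)+\tfrac A2\Pr(B)\le E(r_v;r_v>A/2)+\tfrac12E(r_v;B).$$
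Multiply by $P(x)$ and sum over $x$ and $u$. The expected number of endpoints is then at most $2EN_v\le4/\eta$.

If $v\in\mathcal C_k$, then some endpoint $u$ has $K_u>k/2-1$. By (6) and $\theta\ge1/2$, we obtain $\Pr\{v\in\mathcal C_k\}\le8\theta^{k/2}/\eta=8q^{4k}/\eta$. Sum over $v$ and apply Markov's inequality. ∎

Call $t_1<\dots<t_m$ a *string* if, for each $i<m$, the time $t_{i+1}$ is not an ancestor of $t_i$. For $i<m$, let $j_i$ be the number of ancestors of $t_i$ smaller than $t_{i+1}$, and let $d_i=t_{i+1}-t_i$. Put $j_m=K_{t_m}$ and $d_m=t_1$. The positive integers $d_i$ determine the times.

Call the index $i$ *short* if $j_i<K_{t_i}/2$, and *long* otherwise. The index $m$ is always long.

**Lemma 6.** (a) *Fix times $t_i$, points $x_i$ and integers $j_i\ge0$. The probability that the times form a string with these numbers $j_i$ and with $z_{t_i}=x_i$ is at most $\prod_{i\le m}A\theta^{j_i}P(x_i)$.*

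(b) *Every string lying in regular layers satisfies*
$$\sum_id_i\le n,\qquad\sum_{i\text{ short},\ K_{t_i}=k}d_i\le q^{2k}n\quad\text{for all }k. \tag{7}$$

*Proof.* (a) Let $i<m$, $u=t_{i+1}$ and $\sigma=s^{j_i}(t_i)$. On the event in question, $\sigma<u<s(\sigma)$. So the event
$$B_i=\{\sigma<u,\ r_{\sigma,u}(x_{i+1})\le A,\ z_u=x_{i+1}\}\in\mathcal F_u$$
occurs. Conditioning on $\mathcal F_\sigma$ and using (6), we get
$$\Pr(B_i\mid\mathcal F_{t_i})\le A\theta^{j_i}P(x_{i+1}).$$
Also $\Pr\{K_{t_m}\ge j_m\mid\mathcal F_{t_m}\}\le\theta^{j_m}$ and $\Pr\{z_{t_1}=x_1\}=P(x_1)$. Conditioning successively at $t_m,\dots,t_1$ proves (a).

(b) The sum of all $d_i$ is $t_m\le n$. Suppose $i$ is short and $K_{t_i}=k$. Every $v\in[t_i,t_{i+1})$ satisfies $s^j(t_i)\le v<s^{j+1}(t_i)$ for some $j\le j_i$. The time $s^j(t_i)$ has depth $k-j>k/2$. Thus these disjoint intervals $[t_i,t_{i+1})$ lie in $\mathcal C_k$. ∎

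Let $W_k=\sum_{t:K_t=k}\delta_{z_t}$. Let $W_k'$ equal $W_k$ when layer $k$ is regular and zero otherwise. Put $W_k''=W_k-W_k'$ and $\Lambda=4e^2A/\eta$.

**Lemma 7.** *The measure $W_k'$ can be covered by two i.i.d. samples whose sizes are Poisson with mean $\Lambda q^{2k}n$. The measure $W_k''$ can be covered by two i.i.d. samples whose sizes are Poisson with mean $\Lambda n$ with probability $p_k$, and zero otherwise.*

*Proof.* Every increasing tuple within one layer is a string. For a tuple of length $m$ in layer $k$, the indicator of (7) is at most
$$e^{2m}\prod_{i\text{ long}}e^{-md_i/n}\prod_{i\text{ short}}e^{-md_i/(q^{2k}n)} .$$
Sum the bound of Lemma 6(a) over all $j_i$ and $d_i$, using $\sum_{d\ge1}e^{-\lambda d}\le1/\lambda$. The expected number of increasing tuples in a regular layer $k$ with values $x_1,\dots,x_m$ is at most
$$\Big(e^2A\cdot\frac2\eta\cdot\frac{\theta^{k/2}n+q^{2k}n}m\Big)^m\prod_iP(x_i)\le\frac{(\Lambda q^{2k}n)^m}{m!}\prod_iP(x_i).$$
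A factorial moment of order $m$ is a sum of $m!$ such expectations. So $W_k'$ satisfies (5) with $\lambda=\Lambda q^{2k}n$, and Lemma 3 applies.

For $W_k''$ we ignore (7) and use $j_m=k$. For $m\ge1$, its factorial moments are at most
$$m!\binom nm\theta^k(2A/\eta)^m\prod_iP(x_i)\le p_k(\Lambda n)^m\prod_iP(x_i).$$
By Lemma 5, an independent coin lets us enlarge the event of irregularity to an event of probability exactly $p_k$. Conditionally on that event, $W_k''$ satisfies (5) with $\lambda=\Lambda n$. Apply Lemma 3 on that event, and take empty samples outside it. ∎

*Proof of Theorem 1.* For $\tau=1$ and finite $\mathcal X$, attach the couplings of Lemma 7 conditionally independently given the observations. Each of the four samples for layer $k$ has expected size at most $8\Lambda q^{2k}n/\eta\le4000\eta^{-4}q^{2k}n$.

For general $\tau$, split the times into residue classes modulo $\tau$. Extend each class to length $\lceil n/\tau\rceil$ by independent observations. Each resulting sequence satisfies (1) at lag 1, so the first case applies to it.

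Finally, identify a general state space with a Borel subset of $\{0,1\}^{\mathbb N}$, and replace all digits after the $r$th by zero. This preserves (1). The laws of the sizes in the resulting couplings do not depend on $r$. So these couplings are tight in the product of the weak topologies, and any subsequential limit has the required marginals.

For each $K$, the condition $\sum_t\delta_{z_t}\le\sum_{k\le K,\,l}\Pi_{k,l}$ is closed. For every $r$ it has probability at least $1-\sum_{k>K,\,l}E|\Pi_{k,l}|$, so the same holds in the limit. Let $K\to\infty$. ∎

**Corollary 1.** *Assume (1). Let $\Psi$ be a measurable, nondecreasing function of finite counting measures with $\Psi(0)=0$ and $\Psi(\mu+\mu')\le\Psi(\mu)+\Psi(\mu')$. Then*
$$E\Psi\Big(\sum_{t\le n}\delta_{z_t}\Big)\le C\sum_{m=1}^n\frac1m\,E\Psi\Big(\sum_{i\le m}\delta_{y_i}\Big).$$

*Proof.* Almost surely only finitely many $\Pi_{k,l}$ are nonempty, so the left side is at most $\sum_{k,l}E\Psi(\Pi_{k,l})$. Put $\psi(m)=E\Psi(\sum_{i\le m}\delta_{y_i})$. For $k\le k_*$, use the first inequality in (2) with $m=m_k$. For $k>k_*$, use the second. Then apply (3). ∎

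Examples of $\Psi$ include Vapnik's random entropy of a class of sets and the unnormalized Rademacher average of a class. Another is the length of the shortest tour through the sample and a fixed base point in a metric space.

## 4. The Bounds of Uniform Convergence

The deviation $\Delta_n$ involves cancellation, so Corollary 1 does not apply to it. We need one estimate for all layers together. In the setting of Lemmas 4–7, for a function $U(x,k)\ge0$ put
$$T(U)=\sum_{t\text{ in a regular layer}}U(z_t,K_t),\qquad\nu(U)=n\sum_kq^k\sum_xP(x)U(x,k).$$

**Lemma 8.** *There are $c_0,C_0>0$, depending only on $\eta$, such that $Ee^{T(U)}\le2e^{C_0\nu(U)}$ whenever $0\le U\le c_0$.*

*Proof.* Take $c_0=(\theta^{-1/2}-1)/2$ and $w=e^U-1$. Then $w\le2U$ and $1+w\le\theta^{-1/2}$. Expand $e^{T(U)}$ as the sum of $\prod_{t\in J}w(z_t,K_t)$ over all sets $J$ of times in regular layers.

To a nonempty $J$ attach a string as follows. Let $t_1=\min J$. Let $t_{i+1}$ be the first element of $J$ after $t_i$ that is not an ancestor of $t_i$, stopping when there is none. Every other element of $J$ is among the first $j_i$ ancestors of the last $t_i$ preceding it. So the sets with a given string contribute at most $\prod_iw(z_{t_i},K_{t_i})\theta^{-j_i/2}$.

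Put $a_k=A\sum_xP(x)w(x,k)$. Only depths $k<n$ with $a_k>0$ contribute, and we may assume there is at least one. Lemma 6 gives
$$Ee^{T(U)}\le1+\sum_{m\ge1}\ \sum_{(k_i,j_i,d_i)_{i\le m}}\ \prod_ia_{k_i}\theta^{j_i/2},$$
where the inner sum is restricted by (7), with $k_i$ in place of $K_{t_i}$.

Let $B=(1-\sqrt\theta)^{-1}$ and
$$\lambda=4B\sum_ka_kq^{2k},\qquad\lambda_k=\frac{4Ba_k}{(1-q)q^k},\qquad D=\lambda n+\sum_k\lambda_kq^{2k}n .$$
Then $D\le C_0\nu(U)$ for a suitable $C_0$. The indicator of (7) is at most
$$e^D\prod_{i\text{ long}}e^{-\lambda d_i}\prod_{i\text{ short}}e^{-\lambda_{k_i}d_i}.$$
With this bound the sum factorizes over $i$. Each factor is at most $\sum_kBa_k(q^{2k}/\lambda+1/\lambda_k)\le1/2$. Hence $Ee^{T(U)}\le1+e^D$. ∎

**Theorem 2.** *Assume (1). For every countable class $Q$ of integrable functions and every $n$,*
$$E\Delta_n\le C\Big(\sqrt{V_n}\,\varepsilon_n+\frac1n\sum_{m=1}^n\varepsilon_m\Big). \tag{8}$$

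*Proof.* By monotone convergence we may assume $Q$ finite. By approximation with simple functions in $L_1(P)$, we may assume the state space finite with all $P(x)>0$. Passing to a finite-valued function of the observations preserves (1) and does not increase $V_n$. We may also assume that the functions are centered and that $S(n)>0$.

Put $S^*=\sum_{k\le k_*}S(m_k)$, so that $S^*\ge S(n)$. By (3), it suffices to prove $nE\Delta_n\le C(\sqrt{V_n}\,S(n)+S^*)$.

*Step 1: decomposition.* For each $k\le k_*$, apply Lemma 1(a) at size $m_k$. Fix a representation $f=g_k^f+h_k^f$ with $g_k^f\in G_k$. The function
$$\psi_k(m)=E\sup_f\sum_{i\le m}|h_k^f(y_i)|$$
is nondecreasing and subadditive. Moreover,
$$m_kP|h_k^f|\le\psi_k(m_k)\le LS(m_k). \tag{9}$$
Since $m_0=n$ and $0\in G_0$, inequality (4) and Lemma 1(b) give
$$E\sup_f\Big|\sum_t(g_0^f(z_t)-Pg_0^f)\Big|\le C\sqrt{V_n}\,S(n).$$
In view of (9), it remains to prove
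$$E\sup_f\sum_t|h_0^f(z_t)|\le CS^*. \tag{10}$$
The summands are nonnegative. So we may treat each residue class modulo $\tau$ separately, extended to length $n$ by independent observations. Thus we assume $\tau=1$.

*Step 2: covering the layers.* By Lemma 7 and (2), the irregular layers contribute at most
$$\sum_k2p_k(1+\Lambda)\psi_0(n)\le CS(n)$$
to (10). The regular layers with $k>k_*$ contribute at most
$$\sum_{k>k_*}2\Lambda q^{2k}n\,\psi_0(1)\le CS(n).$$

On a regular layer $k\le k_*$ we use
$$|h_0^f|\le|h_k^f|+U_f(\cdot,k),\qquad U_f(\cdot,k):=|g_k^f-g_0^f|=|h_k^f-h_0^f|.$$
We put $U_f(\cdot,k)=0$ for $k>k_*$. By Lemma 7 and (2), the terms $|h_k^f|$ contribute at most $\sum_{k\le k_*}2(1+\Lambda)\psi_k(m_k)\le CS^*$.

It remains to bound $E\sup_fT(U_f)$. Note that (9) gives $\nu(U_f)\le CS^*$.

*Step 3: partitions.* For each $k\le k_*$, choose partitions of $G_k$ as in the definition of $\gamma_1$ with
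$$\sup_g\sum_l2^l\operatorname{diam}_\infty A_l(g)\le2LS(m_k).$$
For $j\in\mathbb Z$, assign to each $g$ its first cell $A_l(g)$ of diameter at most $2^{-j}$. These cells partition $G_k$, and the partitions refine as $j$ grows.

Give such a cell the length $\ell=0$ if $l=0$, and $\ell=2^{l+1}$ otherwise. Then $\sum e^{-\ell}\le1$ over the cells of each partition. A cell at level $l\ge1$ is used only when $2^{-j}<\operatorname{diam}_\infty A_{l-1}(g)$. Hence the lengths $\ell_{k,j}(g)$ satisfy
$$\sum_j2^{-j}\ell_{k,j}(g)\le16LS(m_k).$$

Partition $Q$ according to the cells of all the $g_k^f$, $k\le k_*$. Call this partition $\mathcal P_j$, and put $\ell_j(f)=\sum_k\ell_{k,j}(g_k^f)$. Then
$$\sum_{\text{cells of }\mathcal P_j}e^{-\ell_j}\le1,\qquad\sum_j2^{-j}\ell_j(f)\le16LS^*. \tag{11}$$
On each cell of $\mathcal P_j$, the function $U_f$ varies by at most $2^{1-j}$ in supremum norm.

*Step 4: chaining with nonnegative links.* Choose $j_0$ with $LS(n)\le2^{-j_0}<2LS(n)$. Since $0\in G_k$ and $\operatorname{diam}_\infty G_k\le LS(n)$, we have $U_f\le2^{1-j_0}$.

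Put $M_{j_0}^f=0$. For $j>j_0$, let $M_j^f$ be the pointwise minimum of $U_{f'}$ over the cell of $f$ in $\mathcal P_j$. The link $D_j^f=M_j^f-M_{j-1}^f$ depends only on that cell, and
$$0\le D_j^f\le2^{2-j},\qquad\sum_{j>j_0}D_j^f=U_f.$$

Put $b_j=2^{2-j}/c_0$ and
$$Z_j=\max_f\Big(\frac{T(D_j^f)-C_0\nu(D_j^f)}{b_j}-\ell_j(f)\Big)_+ .$$
Since $x_+\le e^x$, Lemma 8 and (11) give $EZ_j\le2$. By linearity of $T$ and $\nu$,
$$T(U_f)\le C_0\nu(U_f)+\sum_{j>j_0}b_j\big(\ell_j(f)+Z_j\big).$$
By (11) and the choice of $j_0$, the expected supremum of the right side is at most $CS^*$. This proves (10). ∎

**Corollary 2.** *Let $(z_t)$ be stationary with $\phi(k)\to0$. Let $Q$ be a countable class with $\varepsilon_m=O(m^{-\alpha})$ for some $0<\alpha<1$. Then $E\Delta_n\le n^{-\alpha+o(1)}$. If also $\sum_i\sqrt{\phi(2^i)}<\infty$, then $E\Delta_n=O(n^{-\alpha})$.*

*Proof.* We recall Ibragimov's doubling argument [8]. Let $\sigma_m$ be the standard deviation of $\sum_{t\le m}f(z_t)$, where $\operatorname{Var}_Pf=1$. Correlations across a gap $g$ are at most $2\sqrt{\phi(g)}$. Shifting the second half of a sum by $g$ therefore gives
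$$\sigma_{2m}\le\sqrt2\,\big(1+\sqrt{\phi(g)}\big)\sigma_m+2g.$$
Take $m=2^j$ and $g=2^{\lfloor j/3\rfloor}$, iterate, and use binary expansions for other lengths. This yields
$$V_n\le L\exp\Big(6\sum_{2^i\le n}\sqrt{\phi(2^i)}\Big).$$
Now apply (8). ∎

The running average in (8) cannot be improved in terms of the learning curve, even for geometrically mixing Markov chains.

**Theorem 3.** *Let $0<p<1$. Let $H$ be nondecreasing and concave on $[0,\infty)$, with $H(0)=0<H(1)$. For every $n$ there are a finite stationary Markov chain, with $\phi(k)\le p^k$ and $V_n\le(1+p)/(1-p)$, and a finite class such that*
$$\varepsilon_m\le\frac{2H(m)}m\quad(m\le n),\qquad E\Delta_n\ge\frac{c_p}n\sum_{m=1}^n\frac{H(m)}m,$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Let $P$ be uniform on $J\ge n$ points. The chain repeats its state with probability $p$ and otherwise makes a fresh draw from $P$. Then $\phi(k)\le p^k$. Correlations at lag $k$ equal $p^k$, which gives the bound on $V_n$.

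Let $Q$ consist of the functions that take the values $H(i)-H(i-1)$, $1\le i\le n$, at $n$ distinct points and vanish elsewhere. Fresh draws divide the observations into runs. Let $M_k$ count the runs longer than $k$. As $J\to\infty$,
$$m\varepsilon_m\to H(m)\quad(m\le n),\qquad nE\Delta_n\to\sum_{k\ge0}EH(M_k).$$

Put $x_k=n(p/2)^k$, and suppose $x_k\ge1$. Consider disjoint windows of length $k+1$, and count those consisting of a fresh draw followed by $k$ repetitions. This shows that $M_k$ dominates a binomial variable with mean at least $(1-p)x_k/2$. The Paley–Zygmund inequality and concavity give $EH(M_k)\ge c_p'H(x_k)$. Finally,
$$\sum_{m\le n}\frac{H(m)}m\le\Big(1+\log\frac2p\Big)\sum_{k:\,x_k\ge1}H(x_k).$$
Taking $J$ large completes the proof. ∎

## 5. The Bounds of Sample Error

Let $\hat f$ be a measurable minimizer of the empirical risk over $Q$. Its sample error is $R(\hat f)-\inf_QR$. Put
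$$B_m=\sqrt{V_m}\,\varepsilon_m+\frac1m\sum_{i\le m}\varepsilon_i.$$

**Theorem 4.** *Assume (1), and let $Q$ be a countable class with values in $[0,M]$. The expected sample error is at most $CB_n$. Moreover, for every $1\le m\le n$, with probability at least $1-e^{-n/m}$,*
$$R(\hat f)-\inf_QR\le2\Delta_n\le C(B_m+M/m).$$

*Proof.* For every $f\in Q$ we have $R_{\rm emp}(\hat f)\le R_{\rm emp}(f)$, so $R(\hat f)\le R(f)+2\Delta_n$. Theorem 2 now gives the first claim.

Let $\xi_t=(f(z_t)-Pf)_{f\in Q}$. Since $mB_m$ is nondecreasing, Theorem 2 gives $E\|\sum_{t\in I}\xi_t\|\le CmB_m$ on every interval of length at most $m$. Apply Lemma 2 with $b=M$ and $u=\lceil n/m\rceil\le2n/m$. ∎

## 6. Final Remarks

**Remark 1.** The bounds of Zou and Li [17] require finite uniform covering numbers. The root-$n$ results of [1, 5] require entropy conditions and sufficiently fast β-mixing. Samson [12] proves concentration of $\Delta_n$ around its mean when $\sum_k\sqrt{\phi(k)}<\infty$, which leaves the mean itself to be estimated. Theorem 2 estimates that mean from any valid i.i.d. bound, however it was proved. The results of [4, 18] concern Dobrushin's condition, which is a different hypothesis.

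**Remark 2.** For an arbitrary bounded class, blocking [9, 16] gives a bound of order $\varepsilon_{\lfloor n/k\rfloor}+M\phi(k)$. Suppose $\varepsilon_m\asymp m^{-1/2}$. The best choice of $k$ gives $\sqrt{\log n/n}$ under geometric mixing and $n^{-a/(2a+1)}$ when $\phi(k)\asymp k^{-a}$. It gives only $(\log n)^{-3}$ when $\phi(k)\asymp(\log k)^{-3}$. For stationary sequences, Corollary 2 gives $n^{-1/2}$ in all three cases.

**Remark 3.** Under (1), the factor $\sqrt{V_n}$ cannot be replaced by a smaller power of $V_n$. Let all observations equal one fair coin, and let $Q$ contain only the identity. Then $\phi(1)=1/2$, $V_n=n$, $\varepsilon_n\asymp n^{-1/2}$ and $\Delta_n=1/2$.

The sizes in Theorem 1 cannot in general decay faster than geometrically. For the chain of Theorem 3 with nonatomic $P$, a run of length $k+1$ needs $k+1$ different i.i.d. samples.

We do not claim that the constants, or the dependence on the confidence level in Theorem 4, are optimal.
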